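\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{indentfirst}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\prf}{\textbf{Proof. }}
\newcommand{\eprf}{\mbox{$\blacksquare$}}

\title{A short existence proof for the relocation problem\\ of a spatially mobile consumer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Iordanov and Vassilev that their finite-horizon model of consumption and relocation, with bounded controls, has a solution. The wage distribution need only be continuous and nonnegative at the initial location. Under the assumptions of the original model we also obtain a short proof that the optimal bequest is positive.
\end{abstract}

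\section{Introduction}\label{sec:intro}

Economic models that combine space with intertemporal choice are often of Ramsey type, as in \cite{BCZ} and \cite{Cal}. Iordanov and Vassilev \cite{IV} consider instead an individual with a finite lifetime, who pays to move between locations with different wages and derives utility from consumption and from a bequest. Their analysis rests on the existence of an optimal strategy \cite[Theorem 3.3]{IV}. Existence is not immediate, since the wage need not be concave and the set of generalized speeds is not convex.

The proof in \cite{IV}, the only one for this model that we know of, applies the Arzel\`a--Ascoli theorem to the states and the Banach--Saks theorem to the controls. It then passes to almost everywhere convergent averages of the controls. These averages may violate the budget constraint, so their terminal assets have to be corrected, and the separate limits of the locations and of the speeds have to be reconciled. General theory offers two other routes. One can convexify the set of speeds by allowing money and utility to be discarded, and then invoke a Filippov--Cesari existence theorem \cite[Ch.~9]{Ces}. Alternatively, one can supplement weak compactness with the theorem, based on the separation of convex sets, that a convex functional which is lower semicontinuous in norm is also weakly lower semicontinuous \cite[\S 3.3]{Bre}.

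The proof given here needs none of these existence, averaging or semicontinuity theorems, nor a compactness argument for the states. We measure consumption $c$ by the quantity $v=c^{1-\theta}$. Utility from consumption is then linear and every cost is a convex power with bounded slope. After taking a weak limit of the controls, we replace each power by its tangent at that limit. This yields one inequality that proves admissibility and another that proves optimality. The argument, including the construction of the weak limit, uses only Fourier expansions in $L_2$ and the bounded convergence theorem.

The individual devices are known. The scheme is Tonelli's direct method, and the use of a tangent at the weak limit is classical, see \cite[\S 8.2.2]{Eva}. Weak limits of $c^{1-\theta}$, taken in a weighted space $L_{1/(1-\theta)}$, are used for a growth model with linear dynamics in \cite[proof of Proposition 3.5]{Cal}; see also the earlier existence theory for linear models in \cite{FGS}. Our contribution is to observe that together these devices reduce the theorem of \cite{IV} to a direct computation.

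Section \ref{sec:model} states the problem and the assumptions. Section \ref{sec:exist} contains the whole existence proof. Section \ref{sec:positive} is a supplement that shortens the proof of the other theorem in \cite{IV}, on the positivity of terminal assets.

\section{The model}\label{sec:model}

The consumer chooses consumption $c(t)$ and a speed of relocation $z(t)$, which determine assets $a(t)$ and location $x(t)$. Let $T$, $p$, $r$, $\rho$, $C$, $Z$ be positive real numbers, let $\xi,\eta,a_0\geq 0$, $x_0\in\mathbb{R}$ and $\theta\in(0,1)$. The problem is to maximize
\begin{equation}\label{eq:obj}
J(c,z):=\int_0^T e^{-\rho t}\left(\frac{c(t)^{1-\theta}}{1-\theta}-\eta z^2(t)\right)dt+e^{-\rho T}\frac{a(T)^{1-\theta}}{1-\theta},
\end{equation}
where $a$ and $x$ are the absolutely continuous solutions of
\begin{align}
\dot a(t)&=ra(t)+w(x(t))-pc(t)-\xi z^2(t), & a(0)&=a_0,\label{eq:assets}\\
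\dot x(t)&=z(t), & x(0)&=x_0.\label{eq:location}
\end{align}
The maximum is sought over the set $\Delta$ of measurable pairs $(c,z)$ on $[0,T]$ such that
\begin{equation}\label{eq:constr}
0\leq c(t)\leq C,\qquad |z(t)|\leq Z,\qquad a(T)\geq 0.
\end{equation}
Of the wage distribution we require that
\begin{equation}\label{eq:wage}
w:\mathbb{R}\to\mathbb{R}\ \text{ is continuous and }\ w(x_0)\geq 0.
\end{equation}

\textbf{Remark.} The assumptions in \cite{IV} are stronger. There $x_0\in[0,1]$, the constants $C$ and $Z$ exceed certain thresholds, and $w$ is a bounded $C^2$ function, positive on $(0,1)$ and negative outside $[0,1]$, with $w'>0$ on $(-\infty,0]$ and $w'<0$ on $[1,\infty)$. By continuity $w\geq0$ on $[0,1]$, so \eqref{eq:wage} holds.

Put $q:=1/(1-\theta)>1$ and $v:=c^{1-\theta}$, so that $c=v^q$. Solving the state equations gives $x(t)=x_0+\int_0^t z(\tau)d\tau$ and
\begin{equation}\label{eq:aT}
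a(T)=e^{rT}a_0+\int_0^T e^{r(T-t)}\left[w(x)-pv^q-\xi z^2\right]dt,
\end{equation}
while the objective becomes
\begin{equation}\label{eq:Jv}
J(c,z)=\int_0^T e^{-\rho t}\left[qv-\eta z^2\right]dt+qe^{-\rho T}a(T)^{1-\theta}.
\end{equation}

\section{Existence of solutions}\label{sec:exist}

We need one standard fact about weak convergence, whose proof we recall for completeness.

\begin{lemma}\label{thm:weak}
Let $f_n:[0,T]\to[\alpha,\beta]$ be measurable, where $\alpha,\beta\in\mathbb{R}$. Then there is a measurable $f:[0,T]\to[\alpha,\beta]$ such that, along a subsequence,
\begin{equation}\label{eq:weak}
\int_0^T\varphi\,(f_n-f)\,dt\to 0\quad\text{for every }\varphi\in L_2[0,T].
\end{equation}
\end{lemma}

\prf Fix an orthonormal basis $\{e_k\}$ of $L_2[0,T]$ and a bound $K$ on the norms $\|f_n\|$. Along a diagonal subsequence, each coefficient $\langle f_n,e_k\rangle$ has a limit $\gamma_k$. Bessel's inequality gives $\sum\gamma_k^2\leq K^2$, so $f:=\sum\gamma_ke_k$ belongs to $L_2[0,T]$. Then \eqref{eq:weak} holds for finite linear combinations of the $e_k$, and hence for all $\varphi$, because $\|f_n-f\|\leq 2K$. Taking for $\varphi$ the indicator of $E:=\{f>\beta\}$, we get $\int_E(f-\beta)dt=\lim\int_E(f_n-\beta)dt\leq0$, so $E$ is a null set. The same holds for $\{f<\alpha\}$, and we redefine $f$ to be $\alpha$ on these two sets. \eprf

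\begin{theorem}\label{thm:exist}
If $w$ satisfies \eqref{eq:wage}, then problem \eqref{eq:obj}--\eqref{eq:constr} has a solution $(c,z)\in\Delta$. In particular, a solution exists under the assumptions of \cite{IV}.
\end{theorem}

\prf By \eqref{eq:wage} and \eqref{eq:aT}, $(0,0)\in\Delta$. Choose $(c_n,z_n)\in\Delta$, with states $a_n$ and $x_n$, such that $J(c_n,z_n)\to J_0:=\sup_\Delta J\leq+\infty$. After passing to a subsequence, $v_n:=c_n^{1-\theta}$ and $z_n$ converge in the sense of \eqref{eq:weak} to functions $v$ and $z$ with values in $[0,C^{1-\theta}]$ and $[-Z,Z]$, respectively. Set $c:=v^q$ and let $a$ and $x$ be the states generated by $(c,z)$. Taking for $\varphi$ the indicator of $[0,t]$ shows that $x_n(t)\to x(t)$ for each $t$.

A convex function lies above its tangents, so
\begin{equation}\label{eq:tangent}
v_n^q-v^q\geq qv^{q-1}(v_n-v),\qquad z_n^2-z^2\geq 2z(z_n-z).
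\end{equation}
Substituting in \eqref{eq:aT}, we find $a_n(T)\leq a(T)+\delta_n$, where
\[
\delta_n:=\int_0^T e^{r(T-t)}\left[w(x_n)-w(x)-pqv^{q-1}(v_n-v)-2\xi z(z_n-z)\right]dt.
\]
The contribution of $w(x_n)-w(x)$ tends to zero by bounded convergence, since $w$ is continuous and $|x_n-x_0|\leq ZT$. The other two contributions tend to zero by \eqref{eq:weak}, since $v^{q-1}$ and $z$ are bounded. Thus $\delta_n\to0$. As $a_n(T)\geq0$, it follows that $a(T)\geq0$, and so $(c,z)\in\Delta$.

Likewise, \eqref{eq:Jv}, \eqref{eq:tangent} and $0\leq a_n(T)\leq a(T)+\delta_n$ give
\[
\begin{split}
J(c_n,z_n)-J(c,z)\leq{}&\int_0^T e^{-\rho t}\left[q(v_n-v)-2\eta z(z_n-z)\right]dt\\
&+qe^{-\rho T}\left[(a(T)+\delta_n)^{1-\theta}-a(T)^{1-\theta}\right].
\end{split}
\]
The right-hand side tends to zero, by \eqref{eq:weak} and because $\delta_n\to0$. Hence $J_0\leq J(c,z)$, and $(c,z)$ is optimal. \eprf

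\textbf{Remark.} The proof does not require $a_n(T)\to a(T)$. Passing to the weak limit can only reduce expenditure, and any saving goes to the bequest, where it helps both the constraint and the objective. This is why the set of speeds need not be convex. The purpose of the variable $v$ is to keep the slopes in \eqref{eq:tangent} bounded. In the original variable the tangent to the utility function has slope $c^{-\theta}$, which is not known in advance to be an allowable $\varphi$ in \eqref{eq:weak}.

\section{Positivity of terminal assets}\label{sec:positive}

The utility of the bequest is not differentiable at zero. For this reason the maximum principle is applied in \cite{IV} only after it has been shown that $a(T)>0$ at an optimum \cite[Theorem 4.1]{IV}. We keep the idea of that proof, which is to exchange a little consumption for a bequest, and use simpler comparison controls.

\begin{theorem}\label{thm:positive}
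In addition to \eqref{eq:wage}, suppose that $a_0+w(x_0)>0$ or that $w$ has a nonzero derivative at $x_0$. (One of these always holds under the assumptions of \cite{IV}.) Then $a(T)>0$ for every solution of problem \eqref{eq:obj}--\eqref{eq:constr}.
\end{theorem}

\prf \textbf{Step 1.} We show that $J_0>0$. If $a_0+w(x_0)>0$, then $J(0,0)>0$ by \eqref{eq:aT} and \eqref{eq:Jv}. Otherwise $a_0=w(x_0)=0$ and $k:=w'(x_0)\neq0$. Take $c\equiv0$ and $z\equiv\varepsilon k$. As $\varepsilon\to0+$, we have $w(x(t))=\varepsilon k^2t+o(\varepsilon)$ uniformly on $[0,T]$, so $a(T)=B_1\varepsilon+o(\varepsilon)$ with $B_1:=k^2\int_0^Tte^{r(T-t)}dt>0$. For small $\varepsilon$ these controls are therefore admissible and
\[
J(0,\varepsilon k)\geq qe^{-\rho T}\left(B_1\varepsilon/2\right)^{1-\theta}-\eta k^2T\varepsilon^2>0.
\]

\textbf{Step 2.} Suppose that $(c,z)$ is optimal and $a(T)=0$. Since $J(c,z)>0$, consumption is positive on a set of positive measure, so $B_2:=p\int_0^Te^{r(T-t)}c\,dt>0$. For $\varepsilon\in(0,1)$ the pair $((1-\varepsilon)c,z)$ has terminal assets $B_2\varepsilon$ and is admissible. Using $(1-\varepsilon)^{1-\theta}\geq1-\varepsilon$, we obtain
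\[
J((1-\varepsilon)c,z)-J(c,z)\geq qe^{-\rho T}(B_2\varepsilon)^{1-\theta}-qTC^{1-\theta}\varepsilon.
\]
The right-hand side is positive for small $\varepsilon$, which is impossible at an optimum. \eprf

\begin{thebibliography}{9}

\bibitem{BCZ} R. Boucekkine, C. Camacho and B. Zou, Bridging the gap between growth theory and the new economic geography: the spatial Ramsey model, \emph{Macroeconomic Dynamics} 13 (2009), 20--45.

\bibitem{Bre} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{Cal} A. Calvia, F. Gozzi, M. Leocata, G. I. Papayiannis, A. Xepapadeas and A. N. Yannacopoulos, An optimal control problem with state constraints in a spatio-temporal economic growth model on networks, arXiv:2304.11568, 2023.

\bibitem{Ces} L. Cesari, \emph{Optimization -- Theory and Applications}, Springer, 1983.

\bibitem{Eva} L. C. Evans, \emph{Partial Differential Equations}, American Mathematical Society, 1998.

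\bibitem{FGS} G. Freni, F. Gozzi and N. Salvadori, Existence of optimal strategies in linear multisector models, \emph{Economic Theory} 29 (2006), 25--48.

\bibitem{IV} I. Iordanov and A. Vassilev, Optimal relocation strategies for spatially mobile consumers, arXiv:0705.0435, 2007.

\end{thebibliography}

\end{document}
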